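\documentclass[10pt,onecolumn,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Model reduction of transformerless networks by opening, shorting and retuning elements: a graph minor approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study model reduction of electrical and mechanical networks when the only permitted operations are to open an element, to short it, or to change its value. Suppose that a transformerless RLC network with $m$ ports has a transfer matrix $G\in\mathcal H_\infty$, and let $G_k$ be any stable model of order $k$ whose pole spread is at most $\kappa$. We prove that these operations give a network with at most $N(m,k,\kappa,\eps)$ elements and error at most $2\|G-G_k\|_\infty+\eps\|G\|_\infty$. The number $N$ depends neither on the size nor on the graph of the original network, and port-Hamiltonian structure is retained. We also prove size-independent results with a relative error for uniformly dissipative elements from a compact family, and on a finite horizon for lossy Lipschitz nonlinear elements. The proofs use the graph minor theorem and give no numerical value for $N$. Examples show that the dependence on $\kappa$ is necessary, and that transformers with fixed ratios cannot be allowed.
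\end{abstract}

\noindent{\bf Keywords:} model reduction, RLC networks, port-Hamiltonian systems, graph minors, error bound.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:int}

Balanced truncation \cite{Moore} reduces a stable linear system with an $\mathcal H_\infty$ error of at most twice the sum of the discarded Hankel singular values \cite{Glover}. If the system is a circuit or a mechanism, its components are lost in the process, because every new state mixes all the old ones. Several variants retain passivity or a port-Hamiltonian (PH) representation together with an error bound \cite{BMS,BU,DRV}. Borja, Scherpen and Fujimoto \cite{BSF} ask in addition that the reduced model be a circuit again. They give sufficient conditions, in terms of generalized and extended Gramians, for balancing to diagonalize the Hamiltonian. In one example, with design matrices found by trial and error, they turn an RLC ladder of five sections into a ladder of three sections with new element values and coupling factors.

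That example suggests a general question: can a large network be approximated by a few of its own elements? We allow an element to be opened, shorted or retuned, and nothing to be added. The reduced graph is then a \emph{minor} of the original one. Every remaining component has a counterpart of the same kind in the original device, all values are positive, masses remain masses, and planar or series-parallel networks remain so.

For resistors alone, the question is answered by Li and Schild \cite{LS}, the closest earlier work. They obtain relative error $\eps$ with a reweighted minor that has $O(m\eps^{-2}\log m)$ edges. Their method deletes or contracts an edge with a probability given by its effective resistance. In a dynamic network this probability changes with the frequency, whereas one minor has to serve all frequencies. Other methods give up either the graph or the bound on the size. Kron reduction \cite{DB} and node elimination \cite{Sheehan} create new connections, and the exact dynamic version in \cite{CT} needs a homogeneity condition on the elements. Circuit synthesis from a projected model \cite{Yang} retains neither the graph nor, in general, positive values. Clustering and edge contraction \cite{BSJ,CS,LZ} retain a network and bound the error of a chosen partition, but do not guarantee that a small accurate partition exists.

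We prove that, without transformers, the number of elements needed is independent of the original network. Our contributions are the following.
\begin{itemize}
\item For RLC networks with a transfer matrix in $\mathcal H_\infty$, a minor attains twice the error of any given stable model of order $k$, up to a tolerance $\eps\|G\|_\infty$. Its size is bounded in terms of $m$, $k$, $\eps$ and the pole spread of that model. This yields an a priori bound in terms of Hankel singular values, and the PH form is retained (Theorem \ref{th:hankel}).
\item For elements whose admittances are positive multiples of functions in a compact, uniformly dissipative family, a minor of bounded size has a small relative error in every input direction. No condition is placed on the graph or on the multiples (Theorem \ref{th:rel}).
\item For lossy nonlinear elements with a common Lipschitz constant, a minor of bounded size reproduces the response to uniformly bounded and uniformly Lipschitz inputs on a finite horizon. Here a remaining element may be exchanged for another of the same kind (Theorem \ref{th:nl}).
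\item The dependence on the pole spread is necessary, even for one-port ladders. The linear results fail for PH systems that contain transformers with fixed ratios.
\end{itemize}
The common step is short. It combines compactness of the responses with the graph minor theorem of Robertson and Seymour \cite{RS20,RS23}, whose use for non-constructive existence results is familiar from \cite{FL}. The relative bound needs a further argument, because compactness fails when the element values have different scales. Our general size bounds are not explicit, and for resistor networks they do not improve on \cite{LS}.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:lin} contains the selection principle and the relative error bound. Section \ref{sec:ph} treats linear and nonlinear PH networks. Section \ref{sec:ex} gives one explicit reduction and the two obstructions, and Section \ref{sec:cr} concludes.

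{\bf Notation:} The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm. The open right half-plane is $\com_+$, and $\re M$ is the Hermitian part of $M$. The indicator vector of a set $A$ is $1_A$. For nonnegative quantities, $P\approx_\eta P'$ means $e^{-\eta}P\le P'\le e^{\eta}P$. A set is totally bounded if, for every $\eta>0$, it is a finite union of sets of diameter at most $\eta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:pre}

\subsection{Networks and their reductions}

A \emph{network with $m$ ports} is a finite connected multigraph with oriented edges and a set $T=\{0,\dots,m\}$ of distinct nodes, called terminals. Terminal $0$ is the ground, and port $t$ lies between $t$ and $0$. Each edge $e$ is a two-terminal element with a \emph{value} $c_e>0$. For a node potential $u$, the voltage across $e$ is denoted by $\nabla_e u$.

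In a linear network, element $e$ has admittance $c_ef_e(s)$, and the admittance matrix $Y(s)$ maps port voltages to port currents. In an \emph{RLC network}, $f_e(s)$ is $1$, $s$ or $1/s$, so that $c_e$ is a conductance, a capacitance or an inverse inductance. Mass-spring-damper systems are the case in which all capacitors are attached to the ground.

A \emph{reduction} assigns new values $\hat c_e\in[0,\infty]$. An element is \emph{open} if $\hat c_e=0$, \emph{shorted} if $\hat c_e=\infty$, and \emph{active} otherwise. No path of shorted elements may join two terminals. Open elements are deleted, shorted ones are contracted, and components without terminals are ignored. The \emph{size} of the reduction is the number of active elements. A hat marks the quantities of the reduced network.

\textbf{Problem formulation.} Given a tolerance, find a reduction that meets it and whose size is bounded independently of the original network.

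\subsection{The graph minor theorem}

Suppose that every element carries a label from a finite set, for instance its kind. A network $\cN'$ is a \emph{minor} of $\cN$ if there are disjoint connected subgraphs $V_x$ of $\cN$, one for each node $x$ of $\cN'$, and an injection $\iota$ from the edges of $\cN'$ to the edges of $\cN$ outside these subgraphs, such that:
\begin{itemize}
\item[(i)] $V_t$ contains $t$ for each terminal $t$;
\item[(ii)] if $e$ leads from $x$ to $y$, then $\iota(e)$ leads from $V_x$ to $V_y$ and has the same label as $e$.
\end{itemize}
Values play no role in this definition. However, a copy of $\cN'$, values included, is then a reduction of $\cN$: short the edges of every $V_x$, give $\iota(e)$ the value of $e$, and open all other edges.

\begin{theorem}[{\cite[1.7]{RS23}}]\label{th:rs}
Fix $m$ and a finite set of labels. For every infinite sequence $\cN_1,\cN_2,\dots$ of labelled networks with $m$ ports, there are $i<j$ such that $\cN_i$ is a minor of $\cN_j$.
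\end{theorem}

The cited statement concerns directed graphs whose nodes and edges are labelled from a well-quasi-order. Each $V_x$ contains a node whose label is at least that of $x$, and the label of $\iota(e)$ is at least that of $e$. To obtain Theorem \ref{th:rs}, give each terminal its own label, give all other nodes a common one, and order the labels by equality.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reduction of linear networks}\label{sec:lin}

\subsection{Finite libraries}

Compactness gives finitely many networks that approximate all others, but a given network need not contain the one that approximates it. The next proposition secures both properties at once.

\begin{proposition}\label{pr:lib}
Let $\mathcal C$ be a set of networks with $m$ ports and labels from a fixed finite set, each possibly accompanied by further data. Let $\Phi$ map $\mathcal C$ into a totally bounded metric space, and let $\eta>0$. Then there is a finite set $\mathcal L\subset\mathcal C$ such that every $\cN\in\mathcal C$ has a minor $\cN'\in\mathcal L$ with $\operatorname{dist}(\Phi(\cN),\Phi(\cN'))\le\eta$.
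\end{proposition}
\begin{proof}
If no finite set has this property, we can choose $\cN_1,\cN_2,\dots$ in $\mathcal C$ so that no term has an earlier term as a minor within distance $\eta$. By total boundedness, the images of an infinite subsequence lie in one set of diameter at most $\eta$. Theorem \ref{th:rs}, applied to that subsequence, gives a contradiction.
\end{proof}

We call $\mathcal L$ a \emph{library}. Its largest number of elements bounds the size of all the resulting reductions.

\subsection{The relative error bound}

Let element $e$ have admittance $c_ef_e(\theta)$, where $\theta$ ranges over a set $\Theta$ of frequencies, or of frequencies and physical parameters.

\begin{assumption}\label{as:F}
All $f_e$ belong to a family $\mathcal F$ of functions on $\Theta$ that is totally bounded in the supremum norm. For some $\delta\in(0,1]$, these functions take values in
\[
D_\delta:=\{z\in\com:\ \re z\ge\delta,\ |z|\le1/\delta\}.
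\]
\end{assumption}

\begin{remark}\label{re:cases}
Assumption \ref{as:F} holds in each of the following cases, where $0<\omega_1\le\omega_2$.
\begin{itemize}
\item[(a)] $\Theta$ is the whole imaginary axis and $f_e=(s+a)/(s+b)$ with $a,b\in[\omega_1,\omega_2]$. These are resistors, and capacitors and inductors that have both series and parallel losses.
\item[(b)] $\Theta$ is a bounded band of the imaginary axis and $f_e$ is $1$, $s+a$ or $1/(s+a)$ with $a\in[\omega_1,\omega_2]$. This covers the branches of the RLC example in \cite{BSF}.
\item[(c)] $\Theta$ is a compact subset of $\com_+$ and $f_e$ is any positive-real function with $f_e(1)=1$. This follows from the Schwarz--Pick lemma and Montel's theorem, and includes lossless elements.
\end{itemize}
\end{remark}

For $z=(z_e)$, let $Y[z]$ be the admittance matrix obtained when element $e$ has admittance $c_ez_e$. Let $Y_0>0$ be this matrix for $z_e\equiv1$, and set $\|M\|_0:=\|Y_0^{-1/2}MY_0^{-1/2}\|$. We begin with estimates that hold on every graph.

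\begin{lemma}\label{le:est}
If all $z_e,z'_e$ lie in $D_\delta$, then
\[
\re Y[z]\ge\delta Y_0,\qquad \|Y[z]\|_0\le\delta^{-3},\qquad \|Y[z]-Y[z']\|_0\le\delta^{-4}\max_e|z_e-z_e'|.
\]
\end{lemma}
\begin{proof}
Put $\cE_z(u,v)=\sum_ec_ez_e\nabla_eu\,\nabla_ev$ and $\|u\|_c^2=\sum_ec_e|\nabla_eu|^2$. Since $\re\cE_z(u,\bar u)\ge\delta\|u\|_c^2$, port voltages $a$ determine a unique potential $u_z^a$. By Kirchhoff's current law, $b^\top Y[z]a=\cE_z(u_z^a,v)$ for every potential $v$ with port voltages $b$.

The potential $u_1^a$ minimizes $\|\cdot\|_c$ for the given port voltages, and its norm is $|a|_0:=(a^*Y_0a)^{1/2}$. Taking $v=\overline{u_z^a}$ proves the first claim. Next,
\[
\delta\|u_z^a\|_c^2\le|a^*Y[z]a|=|\cE_z(u_z^a,\overline{u_1^a})|\le\delta^{-1}\|u_z^a\|_c\,|a|_0,
\]
so $\|u_z^a\|_c\le\delta^{-2}|a|_0$. Taking $v=u_1^b$ proves the second claim. The third follows from
$b^\top(Y[z]-Y[z'])a=\sum_ec_e(z_e-z_e')\nabla_eu_z^a\,\nabla_eu_{z'}^b$.
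\end{proof}

Proposition \ref{pr:lib} does not control $\|\cdot\|_0$ directly, since a finite library cannot match all condition numbers of $Y_0$. We therefore split a badly conditioned network into parts with fewer terminals.

For this purpose, let the labels be $1,\dots,q$, and fix a finite set $Z\subset[1,2]^q$ that contains $(1,\dots,1)$. For $z\in Z$, an element with label $\ell$ has conductance $c_ez_\ell$. Write $\cE_z(u)=\cE_z(u,u)$. For real terminal potentials $a\in\rea^T$, define
\begin{equation}\label{eq:kron}
Q_z(a):=\min_{u|_T=a}\cE_z(u)=\sum_{t<t'}w^z_{tt'}(a_t-a_{t'})^2,\qquad w^z_{tt'}\ge0 .
\end{equation}
The second expression is the Kron reduction \cite{DB}. For $a_0=0$, it is the quadratic form of $Y[z]$. We omit $z$ when $z=(1,\dots,1)$, and note that $Q\le Q_z\le2Q$. We use three standard facts on resistor networks \cite[Ch.~2]{LP}: the maximum principle, Thomson's principle, and the fact that no element carries more than the total injected current.

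Given a partition of $T$ into clusters $A_1,\dots,A_p$, let $\osc(a)$ be the largest difference $|a_t-a_{t'}|$ within one cluster. We say that the network has a \emph{$K$-gap} if, after all values are multiplied by a common factor, there is a partition with $2\le p\le m$ such that
\begin{equation}\label{eq:gap}
Q(1_{A_i})\le m^2\ \text{ for all } i,\qquad Q(a)\ge\frac Km\osc(a)^2\ \text{ for all } a .
\end{equation}

\begin{lemma}\label{le:gap}
Let $m\ge1$ and $K>1$. If the network has no $K$-gap, the condition number of $Y_0$ is at most $4m^4K^{m^2}$.
\end{lemma}
\begin{proof}
There are at most $m^2$ weights $w_{tt'}$. Let $\lambda^+$ be the largest one. Let $\lambda^->0$ be the largest number such that the pairs of weight at least $\lambda^-$ connect $T$.

Suppose that $\lambda^+>K^{m^2}\lambda^-$. Then two consecutive weights in $[\lambda^-,\lambda^+]$ have a ratio greater than $K$. Scale the smaller one to $1$, and take as clusters the components formed by the pairs of weight greater than $1$. This graph is disconnected and has an edge, so $2\le p\le m$. Weights between clusters are at most $1$, and two terminals in a cluster are joined by a path of at most $m$ pairs of weight greater than $K$. This gives \eqref{eq:gap}.

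Hence, without a gap, $\lambda^+\le K^{m^2}\lambda^-$. The claim follows because $\lambda^-|a|^2/m^2\le Q(a)\le4m^2\lambda^+|a|^2$ when $a_0=0$.
\end{proof}

For a network that satisfies \eqref{eq:gap}, fix a terminal $t_i$ in each $A_i$. Given $a\in\rea^T$, put $b_i=a_{t_i}$, let $\bar b\in\rea^T$ equal $b_i$ on $A_i$, and set $a'=a-\bar b$ and $\alpha=\osc(a)$. Thus $|a'_t|\le\alpha$ for all $t$. Below, $C$ denotes constants that depend only on $m$, $q$, $Z$ and $\eta$. The symbol $o(1)$ denotes quantities that tend to zero as $K\to\infty$, uniformly in the network, in $a$, and in $z\in Z$.

\begin{lemma}\label{le:split}
Let $\eta\in(0,1)$ and let $K$ be large enough. A network that satisfies \eqref{eq:gap} has disjoint node sets $\Omega_i\supset A_i$ with the following properties. Each $\Omega_i$ induces a connected network $\cN_i$, with terminals $A_i$. Let $S_z(a)$ be the sum of the forms \eqref{eq:kron} of these networks. Let $W_z(b)$ be the form of the network $\cN_0$ obtained by contracting every $\Omega_i$ to a terminal. Then, for $z\in Z$,
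\begin{equation}\label{eq:split}
Q_z(a)\approx_{2\eta}S_z(a)+W_z(b),\qquad S_z(a)\ge\frac{K\alpha^2}{2m},\qquad W_z(b)\le C|b|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\rho\in(0,1/4)$ with $(1-2\rho)^{-2}\le1+\eta/m$. For a union $A$ of clusters, let $h_z^A$ be the minimizer for $Q_z(1_A)$. Put $\phi_i=\min_{z\in Z}h_z^{A_i}$. Let $\Omega_i$ consist of the nodes joined to $A_i$ by a path on which $\phi_i>1-\rho$.

The functions $h_z^{A_i}$ are nonnegative and sum to one. Hence the $\Omega_i$ are disjoint. Moreover, on $\Omega_i$ we have $h_z^A>1-\rho$ if $A_i\subset A$, and $h_z^A<\rho$ otherwise.

\textit{Weak part.} The number $W_z(b)$ is the least energy of a potential equal to $b_i$ on each $\Omega_i$. Let $g_z^A$ be $(h_z^A-\rho)/(1-2\rho)$, clipped to $[0,1]$. It is constant on each $\Omega_i$ and has the same terminal values as $h_z^A$. A minimizer is $\cE_z$-orthogonal to the potentials that vanish on $T$, so
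\[
\cE_z(g_z^A-h_z^A)=\cE_z(g_z^A)-\cE_z(h_z^A)\le\frac\eta m\,Q_z(1_A).
\]
Write $\bar b=\beta_0+\sum_{j=1}^{p-1}\beta_j1_{A^j}$, where the $A^j$ are nested unions of clusters and $\beta_j\ge0$ for $j\ge1$. By \eqref{eq:kron}, the cross terms of nested sets are nonnegative, so $\sum_{j\ge1}\beta_j^2Q_z(1_{A^j})\le Q_z(\bar b)$. Test $W_z(b)$ with $\beta_0+\sum_{j\ge1}\beta_jg_z^{A^j}$. Orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:weak}
Q_z(\bar b)\le W_z(b)\le(1+\eta)Q_z(\bar b).
\end{equation}
With \eqref{eq:gap}, this proves the last inequality in \eqref{eq:split}.

\textit{Strong part.} Let $g$, defined on $\bigcup_i\Omega_i$, be the minimizer for $S_z(a')=S_z(a)$. Then $|g|\le\alpha$. Let $\chi$ equal $(\phi_i-1+\rho)/\rho$ on $\Omega_i$ and zero outside these sets. The potential $\chi g$ has terminal values $a'$. If an edge $e$ joins $x\in\Omega_i$ to $y\notin\Omega_i$, then $\phi_i(y)\le1-\rho$, and so $\chi(x)\le|\nabla_e\phi_i|/\rho$. Therefore every edge satisfies
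\[
|\nabla_e(\chi g)|\le|\nabla_eg|+\frac\alpha\rho\sum_i|\nabla_e\phi_i|,
\]
where the first term is present only for edges inside some $\Omega_i$. Since $|\nabla_e\phi_i|\le\sum_{z'\in Z}|\nabla_eh_{z'}^{A_i}|$, \eqref{eq:gap} gives $\cE_z(\phi_i)\le C$. Thus
\[
S_z(a)^{1/2}\le Q_z(a')^{1/2}\le S_z(a)^{1/2}+C\alpha .
\]
By \eqref{eq:gap}, $\alpha^2\le mQ_z(a')/K$. Hence $S_z(a)=(1+o(1))Q_z(a')$, which proves the second inequality in \eqref{eq:split}. That inequality forces $A_i$ to lie in one component of $\cN_i$. Every node of $\cN_i$ is joined to $A_i$, so $\cN_i$ is connected.

\textit{Cross term.} Only pairs in different clusters contribute to the bilinear form $Q_z(\bar b,a')$, and their total weight is $\frac12\sum_iQ_z(1_{A_i})\le C$. Consequently,
\[
|Q_z(\bar b,a')|\le C\alpha\,Q_z(\bar b)^{1/2}=o(1)\big(Q_z(\bar b)+Q_z(a')\big).
\]
Expanding $Q_z(\bar b+a')$ and using \eqref{eq:weak} completes the proof.
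\end{proof}

We can now reduce the parts separately and reconnect them.

\begin{proposition}\label{pr:real}
For all $m$, $q$, $Z$ and $\eps\in(0,1]$, there is $N$ such that every network with $m$ ports and labels in $\{1,\dots,q\}$ has a reduction of size at most $N$ with $\widehat Q_z(a)\approx_\eps Q_z(a)$ for all $z\in Z$ and $a\in\rea^T$.
\end{proposition}
\begin{proof}
We use induction on $m$. For $m=0$ the forms vanish, and all elements can be opened. Let $m\ge1$ and $\eta=\eps/4$.

\textit{Networks with a gap.} Assume \eqref{eq:gap} with $K$ large. The networks $\cN_0,\dots,\cN_p$ of Lemma \ref{le:split} partition the elements, and each has at most $m-1$ ports. By induction, they have reductions with $\widehat S_z\approx_\eta S_z$ and $\widehat W_z\approx_\eta W_z$, of total size at most $N'$. The number $N'$ does not depend on $K$. We adjust these reductions in four ways, none of which changes their size.
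\begin{itemize}
\item[(i)] In $\cN_i$, $i\ge1$, the elements that are not open connect $A_i$, by \eqref{eq:split}. Attach the remaining components one at a time, each by shorting a single open element. They contain no terminals, so $\widehat S_z$ is unchanged.
\item[(ii)] In $\cN_0$, repeatedly open a shorted element that lies on a cycle of shorted elements. The shorted elements then form a forest, and $\widehat W_z$ is unchanged.
\item[(iii)] In $\cN_i$, $i\ge1$, raise every active value below $K^{2/3}$ to $K^{2/3}$. By the maximum principle and \eqref{eq:split}, $\widehat S_z(a)$ grows by at most $2N'K^{2/3}\alpha^2=o(1)\widehat S_z(a)$.
\item[(iv)] In $\cN_0$, lower every active value above $K^{1/3}$ to $K^{1/3}$. For terminal currents $\xi$ with zero sum, the dissipated power before this change is $\max_b(2\xi^\top b-\widehat W_z(b))\ge|\xi|^2/C$. By Thomson's principle, it grows by at most $N'K^{-1/3}(\sum_i|\xi_i|)^2$, hence by a factor $1+o(1)$. By duality, $\widehat W_z$ changes by a factor $1+o(1)$.
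\end{itemize}
Assign the resulting values to the elements of the whole network.

Let $\Omega=\bigcup_i\Omega_i$. By (ii), and because no shorted path joins two terminals of $\cN_0$, a node outside $\Omega$ has at most one shorted path that meets $\Omega$ exactly in its last node. Extend a function $g$ on $\Omega$ to a potential $\tilde g$ by copying its value along this path, and by zero if there is no such path. Then $\tilde g$ has zero voltage across the shorted elements of $\cN_0$. By (iv), its energy in the active elements of $\cN_0$ is at most $8N'K^{1/3}\max|g|^2$.

For the upper bound, let $g$ and $w$ be minimizers for $\widehat S_z(a')$ and $\widehat W_z(b)$, so that $|g|\le\alpha$. The potential $w+\tilde g$ has terminal values $a$ and respects all shorts. Since $a$ is arbitrary, no shorted path joins two terminals, so the assigned values form a reduction. Moreover,
\[
\widehat Q_z(a)^{1/2}\le\big(\widehat S_z(a)+\widehat W_z(b)\big)^{1/2}+CK^{1/6}\alpha\le(1+o(1))\big(\widehat S_z(a)+\widehat W_z(b)\big)^{1/2}.
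\]
For the lower bound, let $u$ be a minimizer for $\widehat Q_z(a)$, and put $g=u-b_i$ on $\Omega_i$. By (i) and (iii), $\max|g|^2\le N'K^{-2/3}\widehat Q_z(a)$. The potential $u-\tilde g$ is admissible for $\widehat W_z(b)$, and $u|_\Omega$ is admissible for $\widehat S_z(a)$. Hence
\[
\big(\widehat S_z(a)+\widehat W_z(b)\big)^{1/2}\le(1+CK^{-1/6})\,\widehat Q_z(a)^{1/2}.
\]
Together with \eqref{eq:split}, these bounds give $\widehat Q_z\approx_{4\eta}Q_z$ once $K$ is large. Fix such a $K$.

\textit{Networks without a gap.} Scale the values so that $\|Y_0\|=1$. By Lemma \ref{le:gap}, $\gamma I\le Y[z]\le2I$ for $z\in Z$, where $\gamma=(4m^4K^{m^2})^{-1}$. Apply Proposition \ref{pr:lib} to the class of these networks, with $\Phi(\cN)=(Y[z])_{z\in Z}$ and tolerance $\gamma(1-e^{-\eps})$. The resulting reductions have bounded size and satisfy $|\widehat Q_z-Q_z|\le(1-e^{-\eps})Q_z$, which implies the claim.
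\end{proof}

It remains to pass from finitely many real multipliers to all of $\Theta$.

\begin{theorem}\label{th:rel}
Let $\mathcal F$ be as in Assumption \ref{as:F}. For all $m\ge1$ and $\eps>0$, there is $N=N(m,\mathcal F,\eps)$ such that every network with $m$ ports and element admittances $c_ef_e$, $f_e\in\mathcal F$, has a reduction of size at most $N$ with
\[
\big\|Y_0^{-1/2}\big(Y(\theta)-\widehat Y(\theta)\big)Y_0^{-1/2}\big\|\le\eps\qquad\text{for all }\theta\in\Theta .
\]
Each active element keeps its own function $f_e$.
\end{theorem}
\begin{proof}
Divide $\mathcal F$ into $q$ classes of diameter at most $\eps\delta^4/8$, and choose representatives $g_1,\dots,g_q$. Label each element by its class. For $\eta\in(0,1]$, let $Z$ be a finite $\eta$-net of $[1,2]^q$ that contains $(1,\dots,1)$. Take the reduction of Proposition \ref{pr:real} with tolerance $\eta$. Then $Y_0/3\le\widehat Y_0\le3Y_0$. The function
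\[
\Delta(z)=Y_0^{-1/2}\big(Y[z]-\widehat Y[z]\big)Y_0^{-1/2}
\]
is holomorphic on $\com_+^q$. Its norm is at most $2(e^\eta-1)$ on $Z$. By Lemma \ref{le:est}, it is at most $4\sigma^{-3}$ on $D_\sigma^q$ for every $\sigma\in(0,1]$.

If $\eta$ is small enough in terms of $m,q,\delta,\eps$, these bounds imply $\|\Delta\|\le\eps/2$ on $D_\delta^q$. Otherwise, Montel's theorem would give a locally uniform limit of counterexamples with $\eta\to0$. That limit would vanish on $[1,2]^q$, hence on $\com_+^q$, and yet have norm at least $\eps/2$ somewhere in the compact set $D_\delta^q$.

Finally, take $z=(g_1(\theta),\dots,g_q(\theta))$. Lemma \ref{le:est} gives $\|Y(\theta)-Y[z]\|_0\le\eps/8$ and $\|\widehat Y(\theta)-\widehat Y[z]\|_0\le3\eps/8$. The three errors add up to at most $\eps$.
\end{proof}

\begin{remark}
Since $\re Y(\theta)\ge\delta Y_0$, the error is small compared with the dissipated power in every input direction, however weak that direction is. In particular, $\|Y(\theta)-\widehat Y(\theta)\|\le(\eps/\delta)\|Y(\theta)\|$. In case (a) of Remark \ref{re:cases}, any prescribed relative $\mathcal H_\infty$ error is therefore reached with a size that depends only on that error, on $m$ and on $\omega_2/\omega_1$.
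\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reduction of PH networks}\label{sec:ph}

\subsection{An error bound in terms of Hankel singular values}

We now consider RLC networks with ideal elements, and make no assumption on where the losses occur. Either all ports are driven by voltage sources, and $G=Y$, or all are driven by current sources, and $G=Y^{-1}$. We speak of a \emph{PH network} if its equations in the capacitor charges and inductor fluxes are asymptotically stable and have the form
\begin{equation}\label{eq:ph}
\dot x=(J-R)Hx+Bu,\qquad y=B^\top Hx,
\end{equation}
where $J=-J^\top$, $R=R^\top\ge0$, and $\frac12x^\top Hx$ is the stored energy. This is the form used in \cite{BSF}.

The \emph{pole spread} of a stable proper rational matrix is $\max|\lambda|/\min|\re\lambda|$, taken over its poles $\lambda$. A constant matrix has pole spread $1$.

\begin{theorem}\label{th:hankel}
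For all $m,k\ge1$, $\kappa\ge1$ and $\eps\in(0,1)$, there is $N=N(m,k,\kappa,\eps)$ with the following property. Let an RLC network with $m$ ports have a transfer matrix $G\in\mathcal H_\infty$. Let $G_k$ be any stable proper real rational $m\times m$ matrix of McMillan degree at most $k$ and pole spread at most $\kappa$. Then the network has a reduction of size at most $N$ such that
\begin{equation}\label{eq:main}
\|G-\widehat G\|_\infty\le2\|G-G_k\|_\infty+\eps\|G\|_\infty .
\end{equation}
If the original network is a PH network, so is the reduced one.

In particular, let $\sigma_1\ge\sigma_2\ge\cdots$ be the Hankel singular values of $G$. If $\sigma_k>\sigma_{k+1}$ and the balanced truncation of order $k$ has pole spread at most $\kappa$, there is such a reduction with
\[
\|G-\widehat G\|_\infty\le4\sum_{j>k}\sigma_j+\eps\|G\|_\infty .
\]
\end{theorem}
\begin{proof}
We treat the two types of sources separately. Replacing $G_k$ by zero if necessary, assume that $\gamma:=\|G-G_k\|_\infty\le\|G\|_\infty$.

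Multiplying all values by one factor, and all capacitances and inductances by another, replaces $G(s)$ by $\rho G(\tau s)$ with arbitrary $\rho,\tau>0$. This is a change of units. It maps reductions to reductions and PH networks to PH networks. Hence we may assume that $\|G\|_\infty=1$ and that the poles of $G_k$ lie in the compact set
\[
\Pi=\{\lambda\in\com:\ |\lambda|\le1,\ \re\lambda\le-1/\kappa\}.
\]
Write $G_k=P/d$, where $d$ is monic of degree $k$ with roots in $\Pi$, and $P$ is a matrix polynomial of degree at most $k$. The inequality $\|P(j\omega)\|\le2|d(j\omega)|$ bounds the coefficients of $P$. Thus $(P,d)$ ranges in a compact set, on which the map $(P,d)\mapsto P/d\in\mathcal H_\infty$ is continuous. The possible $G_k$ therefore form a totally bounded set.

Let $\mathcal C$ consist of all normalized pairs $(\cN,G_k)$, with elements labelled by their kind. Set $\Phi=(G_k,\gamma,\nu)$, where $\nu=1$ for a PH network and $\nu=0$ otherwise, and use the maximum of the three distances. Proposition \ref{pr:lib}, with $\eta=\eps/2$, gives a finite library. Let $(\cN',G_k')$ be the member assigned to $(\cN,G_k)$, and mark its quantities by a prime. Then $\cN'$ is a reduction of $\cN$, we have $\nu'=\nu$, and
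\[
\|G-G'\|_\infty\le\gamma+\|G_k-G_k'\|_\infty+\gamma'\le2\gamma+\eps .
\]
The last statement follows from the error bound for balanced truncation \cite{Glover}.
\end{proof}

\begin{remark}
The number $\kappa$ refers only to the poles of the small model. The original network may have arbitrarily fast, slow or lightly damped modes.
\end{remark}

\subsection{Nonlinear networks}

Proposition \ref{pr:lib} does not use linearity. Consider elements whose voltage $v_e$ and current $i_e$ are related through a scalar state by
\begin{equation}\label{eq:nl}
\dot x_e=f_e(x_e,v_e),\qquad i_e=c_e\,g_e(x_e,v_e),\qquad x_e(0)=0 .
\end{equation}

\begin{assumption}\label{as:nl}
The functions $f_e,g_e$ vanish at the origin and are $\Lambda$-Lipschitz in each variable, where $\Lambda\ge1$. Moreover, $(g_e(x,v)-g_e(x,v'))(v-v')\ge(v-v')^2$ for all $x,v,v'$. The pairs $(f,g)$ with these properties are divided into $q$ classes, called kinds.
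\end{assumption}

This covers resistors with slopes in $[c_e,\Lambda c_e]$. It also covers lossy storage elements with energy $c_e\mathcal H(x_e)$, provided that $\mathcal H'$ is $\Lambda$-Lipschitz and $\mathcal H'(0)=0$. A capacitor with a series resistor has $f=g=v-\mathcal H'(x)$. An inductor with a parallel resistor has $f=v$ and $g=v+\mathcal H'(x)$.

Let $\mathcal U$ be the set of $1$-Lipschitz port voltages $u:[0,t_f]\to\rea^m$ with $|u(0)|\le1$, and let $y_u$ be the port currents. As before, $Y_0$ is the admittance of the resistor network with conductances $c_e$.

\begin{theorem}\label{th:nl}
Fix $m$, $t_f$, $\eps>0$, and the constant $\Lambda$ and the kinds in Assumption \ref{as:nl}. Then there is $N$ with the following property. In every network with $m$ ports and elements \eqref{eq:nl} that satisfy this assumption, one can open or short all but at most $N$ elements, and replace each remaining one by an element of the same kind, so that
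\[
|y_u(t)-\hat y_u(t)|\le\eps\|Y_0\|\qquad\text{for all }u\in\mathcal U,\ t\in[0,t_f].
\]
\end{theorem}
\begin{proof}
Scale the values so that $\|Y_0\|=1$. For vectors indexed by the elements, use the inner product $\langle x,x'\rangle=\sum_ec_ex_ex_e'$ and its norm. Given $(x,u)$, Kirchhoff's current law is the stationarity condition of a strongly convex function of the interior potentials. It therefore determines the voltages $v$.

Consider two pairs $(x,u)$, and denote differences by $\Delta$. Let $v^a$ be the element voltages of the resistor network for port voltages $a$, so that $\|v^a\|\le|a|$. The current law gives $\langle\Delta g,\Delta v\rangle=\langle\Delta g,v^{\Delta u}\rangle$ and $a^\top\Delta y=\langle\Delta g,v^a\rangle$. By Assumption \ref{as:nl},
\[
\|\Delta v\|^2\le\Lambda\|\Delta x\|\,\|\Delta v\|+\Lambda\big(\|\Delta x\|+\|\Delta v\|\big)|\Delta u| .
\]
Hence $\|\Delta v\|\le2\Lambda(\|\Delta x\|+|\Delta u|)$, and $|\Delta y|\le\Lambda(\|\Delta x\|+\|\Delta v\|)$.

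Thus $\dot x$ and $y$ are functions of $(x,u)$ that vanish at the origin and have Lipschitz constants depending only on $\Lambda$. By Gronwall's inequality, the maps $(u,t)\mapsto y_u(t)$ are bounded and Lipschitz on $\mathcal U\times[0,t_f]$, uniformly over all networks. This domain is compact when $\mathcal U$ has the supremum norm. By the Arzel\`a--Ascoli theorem, the maps form a totally bounded set. Apply Proposition \ref{pr:lib}, with these maps as $\Phi$ and the kinds as labels. Each element $\iota(e)$ is replaced by the element $e$ of the library network, which has the same kind and orientation.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}

The first example is a class in which the reduction is explicit. The other two show that two restrictions in Theorem \ref{th:hankel} cannot be removed.

\subsection{Mechanical system}

Consider masses joined by dampers along any connected graph, with at least one damper to the ground. The input is a force on one mass, and the output is its velocity. In energy coordinates the realization is symmetric, so balanced truncation is an orthogonal compression. Its result has the form
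\begin{equation}\label{eq:st}
G_k(s)=\sum_{j=1}^r\frac{\rho_j}{s+\lambda_j},\qquad r\le k,\quad\rho_j>0,\quad0<\lambda_1<\dots<\lambda_r .
\end{equation}
This function is realized exactly by a reduction of size $2r$. The construction is the classical partial fraction method, used on trees by Duarte \cite{Duarte}.

Choose a spanning tree of dampers between the masses, and short some of its edges until $r$ nodes remain. Keep one mass at each node and one damper to the ground, and open all other elements outside the tree. Root the tree at the port. The Foster expansion is
\[
\frac1{G_k(s)}=Ms+d+\sum_{j=1}^{r-1}\frac{a_js}{s+\mu_j},
\]
with positive coefficients and distinct $\mu_j$. Give the root the mass $M$. Give each subtree below the root as many fractions as it has nodes. Give the term $d$ to the subtree that contains the grounded damper, or to that damper itself if it is at the root.

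Let $F$ be the sum assigned to a subtree. Then $1/F=1/F(\infty)+G'$, where $G'$ has the form \eqref{eq:st} with one pole per node, except that $\lambda_1=0$ if the subtree has no grounded damper. Give the connecting damper the value $F(\infty)$ and repeat with $G'$, for which $d=0$ in the exceptional case. For this class, the bound $2\sum_{j>k}\sigma_j$ is thus met with at most $2k$ of the original elements.

\subsection{RLC ladder}

The next result shows that a very accurate model of low order does not, by itself, guarantee a small reduction.

\begin{proposition}\label{pr:ladder}
For $\kappa\ge8$, any bound in Theorem \ref{th:hankel} satisfies $N(1,3,\kappa,1/100)\ge\kappa/128$.
\end{proposition}
\begin{proof}
Let $\gamma=2/\kappa$, and consider
\[
G_3(s)=\frac1{s+1}+\frac{\gamma s}{s^2+\gamma s+1},\qquad
w(\omega):=\re G_3(j\omega)=\frac1{1+\omega^2}+\frac{\gamma^2\omega^2}{(1-\omega^2)^2+\gamma^2\omega^2}.
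\]
The pole spread is $\kappa$, and $\|G_3\|_\infty\le2$. Write $w=P/D$, with $P$ and $D$ even positive polynomials of degrees $4$ and $6$.

\textit{A ladder close to $G_3$.} For odd $n\ge3$ and $L>0$, set $\psi(t)=1-(1-t/n)^n$ and $\phi=1/\psi(LP)$. Then $p=D\psi(LP)/P$ is an even positive polynomial, and $1/p-w=w(\phi-1)$. We claim that this difference and its derivative can be made arbitrarily small in $L^2(\rea)$.

Where $LP\le n$, for large $L$ we have $|\phi-1|\le2e^{-LP}$ and $|\phi'|\le4L|P'|e^{-LP/2}$. Both bounds tend to zero uniformly as $L\to\infty$, and $w,w'\in L^2$. Now fix $L$ and let $n\to\infty$. The set $\{LP>n\}$ consists of two half-lines that recede to infinity. On each of them $\phi$ is monotone, $0<\phi\le1$ and $|\phi'|\le L|P'|$. On this set the integrals of $w^2$ and $w'^2$ tend to zero. So does $\int w^2\phi'^2\le2L\sup w^2|P'|$, because $w^2|P'|=O(1/|\omega|)$. This proves the claim.

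Let $G$ be the stable strictly proper function with $\re G(j\omega)=1/p(\omega)$. For $E=G-G_3$, regarded as a function of $\omega$, we have $\sup|E|^2\le\|E\|_2\|E'\|_2=2\|\re E\|_2\|\re E'\|_2$. So we can arrange that $\|G-G_3\|_\infty\le1/100$. All transmission zeros of the positive-real function $G$ are at infinity. Hence $G$ is the admittance of a ladder of series inductors and shunt capacitors, terminated by one resistor \cite{Guillemin}.

\textit{Reductions of this ladder.} If a reduction of size $N$ satisfies \eqref{eq:main}, then $\|\widehat G-G_3\|_\infty<1/10$. Its resistor is active and is not cut off from the port, since otherwise $\re\widehat G(j\omega)=0$. The port voltage is then the resistor voltage times a polynomial in $s$ of degree at most $N$. Therefore $\hat p(\omega)=1/\re\widehat G(j\omega)$ is a polynomial of degree at most $2N$.

We have $w\ge1/5$ on $[-2,2]$, $w(1)=3/2$, and $w(1+2\gamma)\le7/10$. It follows that $0<\hat p\le10$ on $[-2,2]$, $\hat p(1)\le3/4$, and $\hat p(1+2\gamma)\ge5/4$. So $\hat p'\ge1/(4\gamma)$ at some point of $[1,3/2]$. Bernstein's inequality gives $|\hat p'(\omega)|\le20N/\sqrt{4-\omega^2}\le16N$ on that interval. Thus $N\ge1/(64\gamma)=\kappa/128$.
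\end{proof}

\subsection{A circuit with transformers}

The interconnection of a general PH system need not be a graph. To see that this matters, take $n$ cells. Cell $j$ has a capacitor and a resistor in parallel between terminal $1$ and a node with potential $x_j$, and a second resistor from that node to the ground. All values are $1/n$. Ideal transformers of fixed ratio, with their secondary windings in series at port $2$, impose $v_2=\frac1n\sum_jx_j$. By symmetry, the impedance matrix is
\[
G(s)=\begin{bmatrix}1+\frac1{s+1}&1\\1&1\end{bmatrix}
\]
for every $n$. Its McMillan degree and its pole spread are both $1$.

\begin{proposition}\label{pr:trans}
Open, short and retune the resistors and capacitors of this circuit. If the result has an impedance matrix with $\|G(s)-\widehat G(s)\|\le1/100$ at $s=1$ and $s=2$, then at least $n/20$ capacitors are active.
\end{proposition}
\begin{proof}
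No cell is entirely open, since port $2$ would then carry no current. No cell has a short in both arms, since then $\widehat G_{11}=0$. With port $2$ open, each cell is therefore an unloaded voltage divider, and $\hat h=\widehat G_{21}/\widehat G_{11}$ is the average of the $n$ divider ratios. For $s>0$, each ratio lies in $[0,1]$, and it is constant unless the capacitor of that cell is active. With $N$ active capacitors, $\hat h(2)-\hat h(1)\le N/n$.

The original gain is $h(s)=(s+1)/(s+2)$, so $h(2)-h(1)=1/12$. The hypothesis gives $|\hat h-h|\le1/60$ at both points. Hence $N/n\ge1/12-1/30=1/20$.
\end{proof}

Consequently, Theorems \ref{th:rel} and \ref{th:hankel} do not extend to an arbitrary fixed power-conserving interconnection. Any proof of them has to use a property that distinguishes graphs from general interconnections.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec:cr}

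A transformerless RLC network with a transfer matrix in $\mathcal H_\infty$ can be reduced to a bounded number of its own elements, at the price of doubling the error of a given stable reduced model and adding a tolerance. The bound depends on the number of ports, the tolerance, and the order and pole spread of that model, but not on the network. Corresponding statements hold for uniformly dissipative linear elements from a compact family, with a relative error, and for lossy Lipschitz nonlinear elements on a finite horizon. We have not obtained an explicit bound on the size for general graphs, nor a method to compute the libraries. Both problems remain open.

\end{document}
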